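\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Ot}{\tilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{Stable Roommates: Loyalty vs.\ Odd Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stable roommates problem with an even number $n$ of agents, whose complete preference lists are independent and uniformly random. With high probability such a market has no stable matching [Chin and Michelen, 2026]. We ask how much loyalty restores one. Following [Ronen, Hess, Belfer, Mauras and Eden, 2025], an agent with loyalty $k$ leaves a partner only for a gain of more than $k$ ranks.

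When all agents have the same loyalty, the answer is of order $\sqrt n/\log^2 n$. If $k=o(\sqrt n/\log^2 n)$, then with high probability there is still no stable matching. If $k\ge C\sqrt n/\log^2 n$, for an absolute constant $C$, then with high probability there is one. In particular, a planner who sees all the preferences, and may make $o(\sqrt n/\log^2 n)$ adjacent swaps in every list, typically cannot make the market solvable.
\end{abstract}

\section{Introduction}

In the roommates problem of Gale and Shapley~\cite{GS}, $n$ agents rank one another. They are to be split into pairs so that no two agents prefer each other to their partners. Unlike in two-sided markets, this may be impossible. Suppose that three agents rank each other cyclically, above everyone else. One of them must be left out, and he can always lure away one of the other two. Tan~\cite{Tan} showed that odd cycles, suitably defined, are the only obstacle. Gusfield and Irving~\cite{GI} predicted that a large market with uniformly random preferences typically has no stable matching, and Chin and Michelen~\cite{CM} recently proved this.

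In one respect the failure is slight. Deleting one agent from each odd cycle leaves a stable matching, and a random market has only polylogarithmically many such cycles. One might therefore expect any friction in the market to repair it.

\paragraph{Loyalty vs.\ Odd Cycles.}
One such friction is the endowment effect, which can restore the existence of equilibria in combinatorial markets~\cite{BDO,EFF}. Ronen, Hess, Belfer, Mauras and Eden~\cite{RHBME} brought it to matching in the form of \emph{loyalty}: an agent leaves his partner only for a gain of more than $k$ ranks. They studied deferred acceptance with one surplus doctor, and found that hospitals need loyalty close to $n$ to undo the effect of competition discovered in~\cite{AKL}.

An odd cycle is a small market with one surplus agent, and here the existence of a stable matching is at stake. We determine, up to a constant factor, how much loyalty overcomes this kind of competition.

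\subsection{Our Results}

In both results $n$ is even, the lists are complete, independent and uniform, and all agents have loyalty $k$. Agents who are loyal in this way typically have much to lose or gain on the scale $\sqrt n$, which is the order of the average rank in a stable matching~\cite{P93}. The threshold lies below this scale.

\paragraph{High Loyalty.}
Theorem~\ref{thm:upper} shows that loyalty $C\sqrt n/\ln^2n$ yields a stable matching with high probability. Write $\eta\approx k/\sqrt n$. To break an odd cycle, we give one member a partner he will never leave. This partner must be turned down by everyone he prefers, which forces further changes. We find a consistent tree of such changes, of size about $e^{O(1/\sqrt\eta)}$. It fits in the market once $\eta\ln^2n$ is large. We then use loyalty again to pair up the agents whom the tree leaves alone.

\paragraph{Low Loyalty.}
Theorem~\ref{thm:lower} is our main result: for $k=o(\sqrt n/\ln^2n)$, with high probability no matching is stable. The case $k=0$ is the statement predicted by Gusfield and Irving. Our proof does not use~\cite{CM}, and it does not recover the polynomial rate of convergence obtained there.

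The core of the proof is a rigidity theorem (Theorem~\ref{thm:rigid}). We compare a matching with successive states of one long rejection chain. The set of agents needed to support a single change of partner doubles each time we go back by about $\sqrt\eta\,n$ steps. When $\eta\ln^2n\to0$, it grows to a constant fraction of the market, which a counting argument rules out. As a result, a short odd cycle typically cannot get help from the agents around it.

\subsection{Related Works}

Pittel~\cite{P93} adapted Knuth's integral formula~\cite{Knuth} to random roommates, and computed the first two moments of the number of stable matchings. Pittel and Irving~\cite{PI} bounded the limiting probability of solvability by $e^{1/2}/2$, and Mertens~\cite{Mertens} conjectured that this probability has order $n^{-1/4}$. Pittel~\cite{P19} also studied random stable partitions, and showed that most agents have the same neighbor in all of them. Our Lemmas~\ref{lem:plant} and~\ref{lem:far} are versions of his moment calculations, and Theorem~\ref{thm:rigid} is an analogue of the last result under loyalty.

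Stability up to $k$ ranks was considered by Drummond and Boutilier~\cite{DB}, and by Chen, Skowron and Sorge~\cite{CSS}, who related it to swaps in the lists. Hamdan~\cite{Hamdan} studies a one-sided version in school choice. For roommates, worst-case existence and complexity are studied in~\cite{tstable}. Other relaxations bound the number of blocking pairs~\cite{ABM} or of exceptional agents~\cite{ABZ}. We know of no earlier nonexistence result for random roommates with positive loyalty.

We also borrow three standard tools: rejection chains exposed by deferred decisions, as in~\cite{AKL}; proposal sequences started by a free roommate~\cite{TH}; and transfer from a planted model, as in~\cite{AC}.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:upper} treats high loyalty and Section~\ref{sec:lower} treats low loyalty; the two are independent. Section~\ref{sec:disc} lists open questions.

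\section{Preliminaries}\label{sec:prelim}

Each of $n$ agents ranks all the others, and $\rank_i(j)$ is the position of $j$ in the list of $i$.

\begin{definition}[Stability with Loyalty]
Given a matching $\mu$, agent $i$ \emph{accepts} $j$ if $i$ is unmatched or $\rank_i(j)<\rank_i(\mu(i))-k$. The matching is \emph{$k$-stable} if no two agents accept each other.
\end{definition}

For even $n$, every $k$-stable matching is perfect. The next observation appears in~\cite{CSS} for two-sided markets.

\begin{observation}
A $k$-stable matching exists if and only if at most $k$ adjacent swaps in each list can produce a market with a stable matching.
\end{observation}
\begin{proof}
Moving each partner up by $k$ places, or to the top, makes a $k$-stable matching stable. Conversely, $k$ swaps cannot reverse two entries that are more than $k$ places apart.
\end{proof}

We write \emph{w.h.p.} for probability $1-o(1)$ and \emph{w.v.h.p.} for probability $1-n^{-\omega(1)}$. The notation $\Ot$ hides powers of $\ln n$. We omit integer rounding.

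\paragraph{Preference Generation.}
Agent $i$ has a \emph{cost} $x_{ij}$ for agent $j$, and prefers lower costs. The costs are independent and uniform on $[0,\sqrt n]$. Each pair of agents is thus a uniform point in a square of area $n$. A perfect matching with costs $w_i=x_{i\mu(i)}$ \emph{has slack $\eta$} if
\begin{equation}\label{eq:slack}
\text{no pair has both }x_{ij}<w_i-\eta\text{ and }x_{ji}<w_j-\eta .
\end{equation}
Let $\ln^{-3}n\le\eta\le1$. By the Chernoff bound, w.h.p.\ every agent has between $\eta\sqrt n/2$ and $2\eta\sqrt n$ costs in every subinterval of length $\eta$. This gives the following.

\begin{observation}\label{obs:convert}
For even $n$, w.h.p.\ every $k$-stable matching with $k<\eta\sqrt n/2$ has slack $\eta$, and every matching with slack $\eta$ is $k$-stable for $k\ge2\eta\sqrt n$.
\end{observation}

\paragraph{Stable Partitions.}
For a permutation $\nu$ of the agents, put $v_h=x_{h\nu(h)}$, with $v_h=\infty$ at a fixed point. We think of $h$ as holding an offer from $\nu(h)$. The permutation is a \emph{stable partition} if $x_{\nu(h)h}\le v_{\nu(h)}$ whenever $\nu(h)\ne h$, and no pair has both $x_{ij}<v_i$ and $x_{ji}<v_j$. We call its $2$-cycles \emph{couples}, its cycles of length at least three \emph{long}, and the pairs $\{h,\nu(h)\}$ \emph{consecutive}.

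\begin{theorem}[Tan~\cite{Tan}]\label{thm:tan}
Every market with strict preferences has a stable partition. Any two of its stable partitions have the same odd cycles.
\end{theorem}

\subsection{Probabilistic Facts}

Here $n$ may be odd. Call $(\nu,v)$ \emph{regular} if $\nu$ has no fixed point, its long cycles number at most $\ln^2n$ and contain at most $n^{0.51}$ agents in total, and
\[
\Big|\sum_i v_i-n\Big|\le n^{2/3},\qquad \sum_i v_i^2\le4n,\qquad \max_i v_i\le\ln^2n .
\]
By Cauchy--Schwarz, every set $J$ of agents then satisfies
\begin{equation}\label{eq:cs}
\sum_{i\in J}v_i\le2\sqrt{|J|\,n}.
\end{equation}
Let $P_{\nu,v}$ be the law of the market given that $\nu$ is a stable partition with costs $v$. Under this law the non-consecutive pairs are independent, and $\{i,j\}$ is uniform on its square minus the rectangle $[0,v_i]\times[0,v_j]$.

\begin{lemma}\label{lem:plant}
\begin{enumerate}
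\item W.h.p.\ every stable partition is regular.
\item Suppose that a property of a market and a stable partition fails with probability at most $1/n$ under $P_{\nu,v}$, for every regular $(\nu,v)$. Then w.h.p.\ it holds for every stable partition.
\item W.h.p.\ every perfect matching with slack $1$ has $\sum_iw_i\le4n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ have no fixed point, and $m$ agents in long cycles. The density of the event that $\nu$ is stable with costs $v$ is
\[
n^{-(n+m)/2}\prod_{i\text{ in a long cycle}}v_i\prod_{\{i,j\}\text{ not consecutive}}(1-v_iv_j/n).
\]
Put $s=\sum v_i$ and $q=\sum v_i^2/n$. Each agent is in at most two consecutive pairs, and $\ln(1-z)\le-z-z^2/2$. So the last product is at most
\begin{equation}\label{eq:product}
\exp\Big(-\frac{s^2}{2n}+\frac{3q}2-\frac{q^2}4+\frac{3q}4\Big)\le e^6e^{-s^2/2n}.
\end{equation}
With this bound, the density integrates over $(0,\infty)^n$ to $e^6/(n+m-1)!!$. The total mass for a given $m$ is therefore at most
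\[
e^6\binom nm\frac{m!\,(n-m-1)!!}{(n+m-1)!!}=e^6\prod_{i=0}^{m-1}\frac{n-m+1+i}{n-m+1+2i}\le e^6e^{-m(m-1)/4n}.
\]
These bounds sum to $O(\sqrt n)$.

The irregular part of this mass is $n^{-\omega(1)}$. This is clear for $m>n^{0.51}$. At most a fraction $(m+1)2^{-\ln^2n}$ of the permutations of $m$ elements have more than $\ln^2n$ cycles. After normalizing the mass of one $\nu$, the variable $s^2/n$ is $\chi^2_{n+m}$, and $v/s$ is a normalized vector of independent Gamma variables of shape $1$ or $2$. So the three conditions on $v$ hold w.v.h.p.

A stable partition has at most one fixed point. Deleting it leaves a stable partition in which nobody prefers the deleted agent, and this requirement contributes a factor at most $e^{-s/\sqrt n}$. Hence this case also has mass $n^{-\omega(1)}$, which proves Part~1. Part~2 follows because the expected number of failing regular partitions is $O(\sqrt n)/n$.

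For Part~3, apply~\eqref{eq:product} to the numbers $\max(w_i-1,0)$. When $\sum w_i\ge4n$, their sum is at least $\frac34\sum w_i$. The expected number of such matchings is thus at most $e^6(4/3)^n\Pr[\chi^2_n\ge9n]=o(1)$.
\end{proof}

\section{Loyalty $\ge C\sqrt n/\ln^2n$}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for even $n$ and $k\ge C\sqrt n/\ln^2n$, a uniformly random market has a $k$-stable matching w.h.p.
\end{theorem}

Let $\eta=C_0/\ln^2n$, where $C_0$ is a large constant. By Observation~\ref{obs:convert} and Lemma~\ref{lem:plant}, it suffices to find a matching with slack $\eta$ w.v.h.p.\ under $P_{\nu,v}$, for regular $(\nu,v)$.

Choose one agent, a \emph{root}, in each odd cycle, and match all the others along their cycles. Every matched agent $i$ then has cost at most $v_i$. We will give each root a partner of cost at most $\eta$, so that roots never block.

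\paragraph{Stacks.}
On each pair, place an independent Poisson process of intensity $(1+n^{-1/2})/n$ on the positive quadrant minus $[0,v_i]\times[0,v_j]$. Let $M=\ln^{10}n$, and call $[0,M]^2$ the \emph{box}. A non-consecutive pair is slightly more likely to have exactly one Poisson point in the box than to have its true point there. We can therefore couple the two so that:
\begin{itemize}
\item a true point in the box is a Poisson point;
\item a Poisson point that is alone in the box is the true point, independently, with probability $1-O(n^{-1/2})$.
\end{itemize}

Put $\bar v_h=\max(v_h,\eta)$ for roots and $\bar v_h=v_h$ otherwise. The \emph{stack} of $d$ lists the Poisson points with $x_{dh}>v_d$ and $x_{hd}<\bar v_h$, in increasing order of $x_{dh}$. For uniformity we add dummy points with $h=d$, and give the agents of long cycles independent dummy stacks. The \emph{entries} $(h,x_{hd})$ of all stacks are then independent and uniform on $\{(h,y):0<y<\bar v_h\}$. The \emph{gaps} between successive values of $x_{dh}$, starting from $v_d$, are exponential with rate $1+o(1)$. They are independent of each other and of the entries.

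If $h$ is in a couple and his first gap is at most $\eta$, we call $\nu(h)$ a \emph{seed}. A seed can leave freely, since $h$ has an almost equally good alternative.

\paragraph{The Rehearsal.}
To plan the changes we run a fictitious process, in which every agent is both a proposer and a receiver. Receiver $h$ starts with threshold $b_h=\bar v_h$ and an \emph{initial offer} from $\nu(h)$. He holds this offer unless $\nu(h)$ is a seed; seeds start free. In each round, the proposers who are free at its start act in uniformly random order. Each takes the next entry $(h,y)$ of his stack and makes it an \emph{offer}.
\begin{itemize}
\item If $y<b_h$, the offer is a \emph{record} and $b_h$ drops to $y$. The proposer held by $h$, if any, is \emph{released}, with the new offer as \emph{witness}. If $b_h$ dropped by more than $\eta$, the new proposer is held. Otherwise he too is released, and his witness is the previous record at $h$, or the initial offer if there is none.
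\item If $y\ge b_h$, the proposer is released. His witness is the earliest record at $h$ of cost below $y$.
\end{itemize}
A witness always costs $h$ at most $\eta$ more than the offer it releases. The \emph{anchor} of a record is the previous record or initial offer, and the anchor of any other offer is its witness. Each offer causes at most two releases. In each of them, the released offer and the witness are this offer and its anchor, in some order.

The successive offers are independent and uniform, whoever makes them. We give them times $t\ge1$ so that each receiver sees a unit-intensity Poisson process in $(t,y)$. We stop after the first round that ends later than $\ln^5n$. Put $\gamma(t)=\min(1,\eta t)$, and cut time into \emph{cells} of length $n^{-0.1}$.

\begin{lemma}\label{lem:rehearsal}
W.v.h.p.\ the following hold, with absolute implicit constants.
\begin{enumerate}
\item Each cell has $(1+o(1))n^{0.9}$ offers. Each receiver gets $\Ot(1)$ offers, and each root gets at least $2\ln^2n$ offers of cost at most $\eta$.
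\item At every time $t$ there are $\Theta(n\gamma(t))$ free proposers.
\item For any cells $I$ and $I'\ni t'$, only $O(n^{0.8}/t'^2)$ offers in $I$ are anchored at a record in $I'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows from Poisson tail bounds. The other two quantities are sums of independent contributions of the receivers, each $\Ot(1)$ w.v.h.p. By Hoeffding's inequality and a union bound over cells, it suffices to estimate expectations.

There are as many free proposers as receivers who hold nobody. Such a receiver either is the partner of a seed and has had no offer, or had a last record that lowered $b_h$ by at most $\eta$. This has probability $O(\gamma(t))$. By regularity, $\Omega(n)$ members of couples have $v_h\in[1/2,10]$. For them, the first case has probability $\Omega(\eta)$ when $t\le2$. When $t\ge2$, the second case has probability $\Omega(\gamma(t))$: it occurs if the two lowest offers are within $\eta$ and the lower came later.

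Records at time $t'$ occur at rate $b_h(t')$, and the offers anchored at such a record lie below the threshold just before it. So the expectation in Part~3 is $O\big(n^{-0.2}\sum_h\E[b_h(t')^2]\big)$. Finally, $\E[b_h(t')^2]\le\min(\bar v_h^2,2/(t'-1)^2)$, which sums to $O(n/t'^2)$.
\end{proof}

\paragraph{Certificates.}
Condition on the seeds and on the sequence of offers, but not on who made the offers, and assume the conclusions of Lemma~\ref{lem:rehearsal}. This fixes all rounds, releases and witnesses. In each round, the offers are \emph{linked} by their proposers to the releases of the previous round, or to the seeds in the first round. These links form independent uniform bijections.

A \emph{backward query} exposes the release or seed linked to an offer. A \emph{forward query} exposes the next entry of a stack. This entry is the offer linked to a release or seed, or a fresh uniform entry if the rehearsal never used it. A query \emph{returns} the cycle of $\nu$ containing the receiver or seed that it finds. It \emph{collides} if this is a long cycle or a couple returned before. Rounds have $\Omega(\eta n)$ offers and receivers have $\Ot(1)$. Hence, during the first $n^{0.6}$ queries,
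\begin{equation}\label{eq:collide}
\text{a query with an unexposed answer collides with conditional probability }\Ot(n^{-0.4}).
\end{equation}

To build the \emph{certificate} of an offer, make its backward query. If this finds a seed, stop. If it finds a release, build the certificates of the released offer and of its witness. Initial offers need no certificate.

\begin{lemma}\label{lem:size}
Suppose that backward queries are answered independently, with replacement. If $C_0$ is large, every certificate takes at most $n^{0.01}$ queries in expectation.
\end{lemma}
\begin{proof}
Let round $i$ start at time $t_i$ with $F_i$ free proposers. Let $c_i$ be the expectation for an offer of this round, and write $c(e)$ for the value at an offer $e$, with $c(e)=0$ for initial offers. Then $c_1=1$ and
\[
c_i\le1+c_{i-1}+\frac2{F_i}\sum_{e\text{ in round }i-1}c(\text{anchor of }e).
\]
For a large absolute constant $K$, put
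\[
\psi(t)=\frac K{\sqrt{\gamma(t)}},\qquad \Phi(t)=\frac1\eta\exp\int_1^t\frac{\psi(z)}z\,dz .
\]
We show by induction that $c_i\le\Phi(t_i)$. Write $t=t_i$ and $U=\sqrt{\gamma(t)}\,\Phi(t)/t\ge1$. Since $\psi$ is non-increasing, $\Phi(z)\le\Phi(t)(z/t)^{\psi(t)}$ for $z\le t$. Lemma~\ref{lem:rehearsal} gives $F_i=\Theta(n\gamma(t))$ and $t_i-t_{i-1}=\Theta(\gamma(t))$. By its third part, the last term of the recursion is
\[
O\Big(\int_1^t\frac{\Phi(z)}{z^2}\,dz\Big)=O\Big(\frac{\Phi(t)}{t\psi(t)}\Big)=O(U/K).
\]
On the other hand $\psi(t)\gamma(t)/t=o(1)$, so $\Phi(t_i)-\Phi(t_{i-1})=\Omega(KU)$. The induction closes for large $K$. Finally, $\Phi(t)\le\eta^{-1}t^Ke^{2K/\sqrt\eta}\le n^{0.01}$ when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We make $\ln^2n$ attempts, each starting from the original matching and using $O(n^{0.53})$ queries. Collisions are counted across all attempts. We show that each attempt succeeds with probability at least $1/2$, given the earlier ones.

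\emph{Step 1: matching the roots.} For each root choose an offer of cost at most $\eta$ whose links are unexposed. A query lands on a root with probability $\Ot(1/n)$, so w.v.h.p.\ at most $\ln n$ queries ever do, and such offers remain available. Build their certificates, and give up at a collision or after $n^{0.02}$ queries. Until a collision, all queried links are unexposed, and the answers can be coupled with sampling with replacement. By Lemma~\ref{lem:size}, Markov's inequality and~\eqref{eq:collide}, we give up with probability $o(1)$.

Match each root to the proposer of his chosen offer. For each release found, match its receiver to the proposer of its witness. For each seed found, match the seed's old partner to the receiver of that partner's first entry; these forward queries do not collide w.h.p.

These instructions are consistent. Tracing a non-initial offer backward ends at a seed or at the release of an initial offer, and so returns the proposer's own couple. All returned couples are distinct, so no agent is assigned twice. Moreover, whenever a proposer passes an entry $(h,y)$, the new cost of $h$ is at most $y+\eta$. An even number $O(n^{0.02})$ of agents lose their partners and get no new ones. Call them \emph{spares}.

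\emph{Step 2: matching the spares.} Grow a tree from each spare. At a node $a$, query the first entry of his stack, and also the second if his second gap is at most $\eta$. Each receiver $h$ so found gives a child $\nu(h)$. Discard a node and its descendants if one of its queries collides.

Second gaps have not been looked at. So, before discarding, this is a branching process with one child, or two with probability $(1+o(1))\eta$. W.v.h.p.\ it at least doubles every $\ln^4n$ generations, so its first $2n^{0.51}$ nodes in breadth-first order have depth $\Ot(1)$. We explore only these. Each is discarded with probability $\Ot(n^{-0.4})$. By Markov's inequality and a union bound, w.h.p.\ every tree keeps at least $n^{0.51}$ nodes.

Pair up the trees. In each pair of trees, go through the pairs of nodes $(a,a')$ in lexicographic breadth-first order, until one has a Poisson point in $(v_a,v_a+\eta]\times(v_{a'},v_{a'}+\eta]$. These regions are unexamined and $n^{1.02}\eta^2/n\ge n^{0.01}$, so one is found w.v.h.p. Match $a$ to $a'$. Match each proper ancestor of $a$ or $a'$ to the receiver through which the path continues. The matching is now perfect. Let $w$ be its costs.

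\emph{Step 3: verification.} There were $O(\ln^7n)$ rounds, and w.v.h.p.\ all gaps involved are at most $\ln^2n$, so $w_i\le M$ for all $i$. Only consecutive pairs and Poisson points in the box can therefore violate~\eqref{eq:slack}. No pair containing a root violates it, and neither does a consecutive pair of a long cycle. Every broken couple has a member with $w_i\le v_i+\eta$, so it does not either.

Any other violating point has, say, $v_i<x_{ij}<w_i-\eta$. If $x_{ji}<v_j$, then it is an entry that $i$ passed. This is impossible, since then $w_j\le x_{ji}+\eta$ in Step~1, and $w_i\le x_{ij}+\eta$ in Step~2. So $x_{ji}>v_j$, and both agents are among the $\Ot(n^{0.02})$ whose costs rose by more than $\eta$. For such pairs this region is unexamined, or was found empty in Step~2. W.h.p.\ it contains no point of the box.

It remains to check that the $\Ot(n^{0.02})$ new pairs use true points. Query the rest of their members' stacks, up to cost $M$. This takes $\Ot(n^{0.02})$ queries, and w.h.p.\ none collides. W.h.p.\ the unexamined parts of their boxes are empty too. Each point used is then alone in its box, and w.h.p.\ all of them are true.

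Hence w.v.h.p.\ some attempt succeeds, and the theorem holds with $C=2C_0$.
\end{proof}

\section{Loyalty $o(\sqrt n/\ln^2n)$}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For even $n$ and $k=o(\sqrt n/\ln^2n)$, a uniformly random market has no $k$-stable matching w.h.p.
\end{theorem}

Put $\eta=\max(3k/\sqrt n,\ln^{-3}n)=o(\ln^{-2}n)$. By Observation~\ref{obs:convert}, it suffices to rule out matchings with slack $\eta$. We will delete an odd cycle and study the rest of the market. The next definition covers both its stable partitions and what is left of a matching.

\begin{definition}[Configuration]
A \emph{configuration} is a partial injective map $\mu$ on the agents, without fixed points, together with numbers $w_i\in(0,\sqrt n]$ satisfying~\eqref{eq:slack}, such that:
\begin{enumerate}
\item if $\mu(h)=d$, then $x_{hd}=w_h$ and $x_{dh}\le w_d$;
\item all but $n^{0.51}$ agents are in $2$-cycles of $\mu$, and $\sum w_i\le5n$.
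\end{enumerate}
It is \emph{symmetric} if $\mu(h)=d$ implies $\mu(d)=h$. Given $(\nu,v)$ and a set $D$ of agents, it is \emph{admissible} if $\mu(h)$ is defined for every $h\notin D$ with $w_h\le v_h+\eta$.
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $n$ have either parity, let $\ln^{-3}n\le\eta=o(\ln^{-2}n)$, and fix $\varepsilon>0$. Let $(\nu,v)$ be a stable partition of a uniformly random market. Let $D$ be determined by $v$ and by independent randomness, with $|D|\le n^{0.51}$ w.h.p. Then w.h.p.\ there are numbers $l_i\le v_i\le u_i$, with $\sum_i(u_i-l_i)\le\varepsilon n$, such that every admissible configuration has $w\ge l$, and every symmetric admissible configuration has $w\le u$.
\end{theorem}

We first deduce Theorem~\ref{thm:lower}, and then prove rigidity.

\subsection{Odd Cycles Survive Loyalty}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L$ and $T$. A \emph{ring} is a directed cycle of odd length $\ell\in[3,L]$ in which each member $c$ has cost $\alpha_c$ for his successor and $\beta_c$ for his predecessor, with $\alpha_c+\eta<\beta_c\le T$. There are $(1+o(1))n^\ell/\ell$ directed $\ell$-cycles, and their $2\ell$ costs have density $n^{-\ell}$. So the expected numbers of rings and of disjoint pairs of rings are $O(1)$.

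Let $Z$ count the rings that are cycles of a stable partition, and put
\[
\tau=\int_0^T\beta e^{-\beta}\,d\beta,\qquad \Lambda=\sum_{3\le\ell\le L,\ \ell\text{ odd}}\frac{\tau^\ell}\ell .
\]
Below we apply Theorem~\ref{thm:rigid} to markets with $O(1)$ agents deleted. This rescales costs by $1+O(1/n)$, which we ignore.

\emph{Upper bounds on the moments.} By Theorem~\ref{thm:tan}, two rings counted by $Z$ are disjoint and lie in a common stable partition. Deleting them leaves a stable partition of the remaining market, and this market is independent of their costs. W.h.p.\ all of its stable partitions are regular, and hence admissible with $D=\emptyset$. They then have costs at least $l$, where $\sum l_j\ge(1-2\varepsilon)n$. So no ring member $c$ and outsider $j$ can have both $x_{cj}<\beta_c$ and $x_{jc}<l_j$. This has probability at most $\exp(-(1-2\varepsilon)\sum_c\beta_c)+o(1)$. The same argument applies to a single ring. Integrating over the ring costs and letting $\varepsilon\to0$ gives
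\[
\E[Z^2]\le\Lambda^2+\Lambda+o(1).
\]

\emph{A lower bound.} Let $\mathcal E$ be the event that no matching has slack $\eta$ and total cost at most $4n$. Fix a ring and its costs, and choose a stable partition $(\nu,v)$ of the remaining market. For each ring member $c$ put $D_c=\{j:x_{jc}\le v_j+\eta\}$. W.h.p.\ $|D_c|=(1+o(1))\sqrt n$. Apply Theorem~\ref{thm:rigid} with $D=\bigcup_cD_c$, choosing $u$ as a function of $D$ and the remaining market. Put
\[
N_c=D_c\cup\{j:x_{jc}\le u_j\}.
\]
Given the remaining market and all the sets $D_c$, the costs $x_{jc}$ with $j\notin D_c$ are independent and uniform above $v_j+\eta$. So w.h.p.\ $|N_c|\le(1+2\varepsilon)\sqrt n$. The costs $x_{cj}$ have not been looked at. Hence, with probability at least $\exp(-(1+2\varepsilon)\sum_c\beta_c)-o(1)$, each ring member $c$ has cost above $\beta_c+\eta$ for every $j\in N_c$, and for every ring member not adjacent to him.

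On this event, adding the ring to $\nu$ gives a stable partition. We claim that $\mathcal E$ holds as well. Otherwise take a matching with slack $\eta$ and total cost at most $4n$. Its restriction to the remaining market, with the same $w$, is symmetric and admissible. If it matches a ring member $c$ to an outsider $j$, then $x_{jc}=w_j\le u_j$, so $j\in N_c$. Thus every ring member is matched to a ring neighbor or has $w_c>\beta_c+\eta$. The ring is odd, so some $c$ is of the second kind. His predecessor $c'$ then has $w_{c'}\ge\beta_{c'}>\alpha_{c'}+\eta$, and the pair $\{c,c'\}$ violates~\eqref{eq:slack}.

Therefore $\E[Z\mathbf 1_{\mathcal E}]\ge\Lambda-o(1)$. By Cauchy--Schwarz,
\[
\Pr[\mathcal E]\ge\frac{\E[Z\mathbf 1_{\mathcal E}]^2}{\E[Z^2]}\ge\frac\Lambda{\Lambda+1}-o(1).
\]
Since $\tau\to1$ as $T\to\infty$, we can make $\Lambda$ arbitrarily large. Part~3 of Lemma~\ref{lem:plant} completes the proof.
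\end{proof}

\subsection{No Configuration Is Far Away}

\begin{lemma}\label{lem:far}
Fix $\rho>0$. W.h.p., for every stable partition $\nu$ and every configuration $\mu$, we have $\mu(h)=\nu(h)$ for all but $\rho n$ agents.
\end{lemma}
\begin{proof}
We may assume that $\nu$ is regular. Label each agent who is in a $2$-cycle of both maps as \emph{same}, \emph{worse} or \emph{better}, according as $w_i=v_i$, $w_i>v_i$ or $w_i<v_i$. Let $\xi=\eta^{1/5}$.

W.h.p.\ only $O(\xi n)$ labeled agents have $v_i<w_i\le v_i+\eta$. Indeed, only $O(\xi n)$ labeled agents have a cost above $1/\xi$ among the four costs of their two pairs. The expected number of agents in the market with two pairs in $[0,1/\xi]^2$, and own costs for them within $\eta$, is $O(\eta n/\xi^3)=o(\xi n)$.

By~\eqref{eq:slack}, only $O(\xi n)$ couples of $\nu$ consist of two worse agents. Since $\nu$ is stable, no pair of $\mu$ consists of two better agents. Now count worse minus better agents along each of the two maps. It follows that only $O(\xi n)$ pairs of either map join two worse agents or two better agents. Thus all but $O(\xi n)$ agents are \emph{complete}: they are same, or both of their pairs join a worse agent to a better one.

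Suppose that there are $(1-2a)n$ same agents, with $a\ge\rho/2$. Specify the labels, the common pairs and the worse--better pairs. Up to a factor $e^{o(n)}$, the number of choices, times a density $1/n$ for each specified pair, is
\[
\frac{n!}{((1-2a)n)!\,(an)!^2}\cdot\frac{((1-2a)n-1)!!\,(an)!^2}{n^{(1/2+a)n}}
=\exp\big(-n\big[(\tfrac12-a)\ln(1-2a)+\tfrac12+a\big]+o(n)\big).
\]
Over the complete agents, let $mn$, $sn$ and $tn$ be the sums of $\min(v_i,w_i)$, of $(w_i-v_i)_+$ and of $(v_i-w_i)_+$. Round $m,s,t$ up to multiples of $\xi$. The costs of the specified pairs range over a volume at most
\[
(em)^n(es/a)^{an}(et/a)^{an}e^{o(n)},
\]
since the $O(\xi n)$ costs of incomplete agents have sum $O(n)$.

Every other pair of complete agents must avoid both $[0,v_i]\times[0,v_j]$ and $[0,w_i-\eta]\times[0,w_j-\eta]$. Summing the areas of these unions, this has probability at most
\[
\exp\big(-\tfrac n2\big[(m+s)^2+(m+t)^2-m^2\big]+o(n)\big).
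\]
Put $H(b,z)=b+b\ln(z/b)-z$, which is never positive. The product of the three displays is $e^{nf+o(n)}$, where
\[
f=H\big(\tfrac12-a,\tfrac{m^2}2\big)+H(a,ms)+H(a,mt)-\tfrac{s^2+t^2}2 .
\]
If $s\ge a/4$, then $f\le-a^2/32$. Otherwise $m\le2$ gives $ms\le a/2$, and $f\le H(a,a/2)\le-a/6$. A union bound over the polynomially many values of the parameters finishes the proof.
\end{proof}

\subsection{A Single Change Forces Many}

Lemma~\ref{lem:far} still allows different configurations to move different agents. We show that moving a typical agent forces $\rho n$ others to move. Work under $P_{\nu,v}$, with $(\nu,v)$ regular and $D$ fixed, $|D|\le n^{0.51}$. Fix a small $\delta\le10^{-3}$.

\paragraph{The Rejection Chain.}
First expose all non-consecutive pairs whose points lie in $[0,v_i+\eta]\times[0,v_j+\eta]$. Call an agent \emph{excluded} if he is in such a pair, in a long cycle, or in $D$.As before, each agent has two roles. Proposer $d$ has a \emph{position} $p_d$, initially $v_d+\eta$. Receiver $h$ has a threshold $b_h$, initially $v_h$, and initially holds $\nu(h)$. A non-consecutive pair $(d,h)$ is a \emph{candidate} if
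\[
x_{dh}>p_d\quad\text{and}\quad x_{hd}\le b_h+\eta .
\]
Its \emph{cost} is $x_{hd}$, and it is \emph{strict} if $x_{hd}<b_h$. The candidate regions of the two directions of a pair are disjoint.

One fixed receiver never holds anybody, and is also excluded. His initial proposer is the first \emph{mover}. The chain runs in \emph{stages}, with at most $\delta n$ \emph{steps} in total. In a step, the mover $d$ advances $p_d$ to his next pair $(d,h)$ that was a candidate at the start of the stage. If its cost is below the current $b_h$, then $b_h$ drops to this cost, $h$ holds $d$, and the displaced proposer becomes the mover. (At the fixed receiver, $d$ remains the mover.) A \emph{state} is the situation before or after a stage.

A receiver is \emph{marked} if he is excluded, or if some step has landed within $\eta$ of his threshold at that time. By~\eqref{eq:cs}, the sum $V=\sum_hb_h$ always lies between $n/2$ and $(1+o(1))n$.

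We expose candidates by advancing along the costs of one proposer at a time. Call a pair \emph{known} if it is consecutive or its point has been found. Any other pair is uniform on an unexamined region of area $n-\Ot(\sqrt n)$. Therefore:
\begin{itemize}
\item[(F)] Given all earlier exposures, and unless $\{d,h\}$ is known, candidates $(d,h)$ with cost in $dy$ appear at a rate between $dy/n$ and $(1+n^{-1/3})\,dy/n$ per unit of advance.
\end{itemize}
W.v.h.p.\ no agent is in more than $\sqrt n\ln^3n$ pairs that can ever become known. We count only outcomes in this event, and abandon any exposure that contradicts it. Known pairs then reduce the total rate in (F) by at most $n^{-1/3}$.

\begin{lemma}\label{lem:chain}
W.v.h.p.\ at most $10\eta n$ receivers are ever marked. Moreover, w.v.h.p.\ every proposer makes at most $\ln^2n$ steps, keeps $p_d\le\ln^5n$, and never runs out of candidates.
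\end{lemma}
\begin{proof}
The first exposure finds $(1+o(1))\eta n$ pairs in expectation. By (F), each step creates a mark with conditional probability at most $5\eta$. Chernoff bounds give the first claim.

Regularity gives $\sum_h\min(v_h,10)\ge(0.9-o(1))n$. So, with probability at least $3/4$, a step is accepted at a cost below $10$. Each later step displaces that proposer with conditional probability at most $21/n$. Hence each step is its proposer's last with conditional probability at least $1/2$. By (F), w.v.h.p.\ each step advances by at most $\ln^2n$. The second claim follows.
\end{proof}

\paragraph{Traces.}
Fix a state, and suppose that a receiver $h$ is assigned a candidate $(d,h)$. Draw an \emph{arc} $h\to g$ whenever $x_{dg}<x_{dh}-\eta$ and either $g$ holds $d$ (a \emph{holding arc}) or $(d,g)$ is a strict candidate. An arc records that $g$ needs a reason to refuse $d$. The arc is \emph{excused} if $g$ is marked, or if $(d,g)$ is a candidate of cost at least $b_g-\eta$.

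A \emph{trace} from $r$ is a set $W\ni r$ of receivers, with assigned candidates $(d_h,h)$ from distinct proposers, such that all of $W$ is reachable from $r$ within $W$, and every arc leaving $W$ is excused.

Given an admissible configuration, call $h$ \emph{active} if he is not excluded and $(\mu(h),h)$ is a candidate. Assign him this candidate.

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item If $g$ is neither excluded nor active and $w_g\le b_g+\eta$, then $\mu(g)=\nu(g)$ or $(\mu(g),g)$ was a step.
\item If $r$ is active, the active receivers reachable from $r$ through active receivers form a trace. This set is contained in the corresponding set at any earlier state.
\end{enumerate}
\end{lemma}
\begin{proof}
In Part~1, $d=\mu(g)$ is defined by admissibility. If $d\ne\nu(g)$, then $x_{dg}>v_d+\eta$ because $g$ is not excluded, and $x_{dg}\le p_d$ because $g$ is not active. So the chain stepped on $(d,g)$.

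For Part~2, consider an arc $h\to g$, where $d=\mu(h)$ and $g$ is neither active nor excluded. Since $x_{dg}<w_d-\eta$, condition~\eqref{eq:slack} gives $w_g\le x_{gd}+\eta\le b_g+\eta$. Part~1 then gives $w_g\ge b_g$, so $x_{gd}\ge b_g-\eta$. This excuses the arc unless $g$ holds $d$. In that case $d$ and $\mu(g)\ne d$ have both reached $g$ with costs in $[b_g,b_g+\eta]$, and the later of the two marked $g$.

Finally, an active receiver was active at all earlier states, and an arc was an arc at all earlier states.
\end{proof}

To \emph{expose} a trace is to expose the candidates of each $d_h$ up to and including $(d_h,h)$. The earlier ones are \emph{skipped}. Let $B$ be the number of skipped candidates plus the number of assigned candidates that are not strict. Put $\theta=1/240$, call $h$ \emph{light} if $b_h<\theta$, and let $B'$ be the number of light members of $W$. For $\lambda>0$, the \emph{weight} of the trace is
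\[
\omega=\exp\big(-\lambda|W|+4B+12\lambda B'\big).
\]

\begin{lemma}\label{lem:count}
There are absolute constants $K_1$ and $K\ge\max(K_1,100)$ with the following property. Fix a state with at most $20\eta n$ marked receivers. Let $\kappa=\eta+S/n$ and $K\sqrt\kappa\le\lambda\le1/K$. Then the expected total weight of the traces with $|W|\le S$, over all $r$, is at most $K_1\kappa n/\lambda$. The same holds if all candidates of some proposers have been exposed and traces may not use these proposers.
\end{lemma}
\begin{proof}
Put $f=K_1\kappa/\lambda$ and
\[
q_h=\frac nV\,(b_h+e^4\eta)\exp\big(-\lambda+12\lambda\mathbf 1[h\text{ light}]\big).
\]
Light receivers contribute at most $2\theta V$ to $V$, and $\eta=o(\lambda)$. Hence
\begin{equation}\label{eq:q}
\sum_hq_h\le ne^{-\lambda}(1+\lambda/4)\le n(1-\lambda/2).
\end{equation}

We enumerate the traces from $r$ by processing \emph{pending} receivers in a fixed order, starting with $r$. To process $h$, choose an unused proposer $d$ and expose his candidates up to $(d,h)$. For each arc to a receiver $g$ not yet placed in $W$, either make $g$ pending or, if the arc is excused, leave $g$ out.

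Give a pending receiver $g$ the potential $fq_g$. Give each choice the value of its contribution to $\omega$ times the potentials of the receivers that it makes pending. We show that the expected total value of the choices at $h$ is at most $fq_h$. Backward induction on the number of processed receivers then bounds the expected weight from $r$ by $fq_r$, and~\eqref{eq:q} gives the lemma.

Summed over its options, an arc to $g$ contributes a factor at most
\[
fq_g+\mathbf 1[\text{the arc is excused, or $g$ is already placed}].
\]
Each skipped candidate contributes a further factor $e^4$. Write $z=x_{dh}-p_d$.

Suppose that $z>\eta$, and consider the candidates in the first $z-\eta$ units of advance. By (F), they arrive at rate at least $V/n-n^{-1/3}$. Their rate weighted by their factors is $O(f+\sqrt\kappa)$. Here we use three facts: $\sum_gb_gq_g=O(n)$; inequality~\eqref{eq:cs} applies to the $O(\kappa n)$ placed or marked receivers; and costs within $\eta$ of a threshold have rate $O(\eta)$. The expected product of their factors is thus at most
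\[
\exp\Big(-\frac Vn\big(1-O(f+\sqrt\kappa)\big)(z-\eta)\Big).
\]
Candidates in the last $\eta$ units give no arcs, and contribute $1+O(\eta)$ in expectation. The candidate $(d,h)$ itself has weighted rate at most $(1+n^{-1/3})(b_h+e^4\eta)/n$. Integrate over $z>\eta$ and include the weight of $h$. Apart from the holding arc, each $d$ contributes at most $(1+O(f+\sqrt\kappa))\,q_h/n$.

For $z>\eta$ the holding arc is present unless $d$ is the mover. Distinct proposers are held by distinct receivers, so the factors of these arcs sum over $d$ to at most $f\sum_gq_g+O(\kappa n)$. The choices with $z\le\eta$ contribute $O(\eta q_h)$ in all. By~\eqref{eq:q}, the total is at most
\[
q_h\big(1+O(f+\sqrt\kappa)\big)\big(f(1-\lambda/2)+O(\kappa)\big).
\]
Choose $K_1$ so that the term $O(\kappa)$ is at most $f\lambda/4$. Since $f+\sqrt\kappa\le\lambda(K_1/K^2+1/K)$, a large $K$ makes the total at most $fq_h$.
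\end{proof}

We apply this count twice. First, few receivers have small traces.

\begin{lemma}\label{lem:small}
Fix $K_2$, let $S_0=K_2\ln n$, and fix a state with at most $10\eta n$ marked receivers. With probability at least $1-n^{-2}$, at most $\delta n$ receivers have a trace of size at most $S_0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:count} with $\lambda=1/\ln n$. The expected number of small traces from a uniformly random receiver is $O(e^{K_2}\eta\ln n)=o(1)$.

Now sample $\ln n$ receivers independently, and enumerate small traces from them in turn. After choosing a trace, expose all candidates of its proposers and mark the receivers of these candidates. This adds only $\Ot(\sqrt n)$ marks, so the next sampled receiver carries a new mark with probability $o(1)$. If he does, pass over him. If he does not, take any small trace from him, and delete the newly marked receivers and those no longer reachable. What remains is a small trace for the new marks that uses only new proposers.

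By the last sentence of Lemma~\ref{lem:count}, all sampled receivers have small traces with probability at most $o(1)^{\ln n}$. The failure probability of the lemma is therefore at most $(o(1)/\delta)^{\ln n}$.
\end{proof}

Second, the trace of a configuration doubles when we go back by one short stage.

\begin{lemma}\label{lem:double}
Let $S\ge100$ and $K\sqrt{\eta+2S/n}\le\lambda\le1/K$. Consider a stage of $\Delta n$ steps, where $\Delta=45\lambda/\theta$. Let $\mathcal B$ be the event that, for some admissible configuration and some $r$ active after the stage, the sets $W$ and $W^+$ of Lemma~\ref{lem:trace} before and after the stage satisfy $|W|\le2S$ and $|W^+|\ge S$. Then $\mathcal B$ and the conclusions of Lemma~\ref{lem:chain} hold together with probability at most $2n^2e^{-\lambda S}$.
\end{lemma}
\begin{proof}
Take a union bound over the traces with $|W|\le2S$ at the start of the stage. For each one, expose it first and then run the stage. By Lemma~\ref{lem:count}, it suffices to show that it realizes the event with conditional probability at most $2ne^{-\lambda S}\omega$. If $B\ge\lambda S$ or $B'\ge S/4$, then $\omega\ge e^{\lambda S}$ and there is nothing to prove. Assume otherwise.

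Call $g\in W\setminus\{r\}$ \emph{plain} if its assigned candidate is strict, its only incoming arc from $W$ is a holding arc $h\to g$, and $d_h$ skips no candidate. At most $2B+1$ members of $W$ are not plain. A plain $g$ has two properties.
\begin{enumerate}
\item If $g\in W^+$, then $h\in W^+$ and $g$ still holds $d_h$. This is because every later arc was already an arc before the stage. In particular, no step of the stage lands at $g$ below $b_g$.
\item If $h\in W^+$ and $d_h$ is not the mover at the end of the stage, then $g\in W^+$. Indeed, $(d_h,h)$ is the first candidate of $d_h$ and is still a candidate. So $d_h$ made no step, and hence was not displaced. The strict candidate assigned to $g$ was therefore not stepped on, and $g$ is still active.
\end{enumerate}
Following incoming arcs backward from a plain member leads to a member that is not plain. Thus $W^+$ is determined by its non-plain members and the final mover. This leaves at most $n2^{2B+1}$ possibilities.

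Fix one with $|W^+|\ge S$. It contains a set $Q$ of $S/2$ plain receivers that are not light, and no step may land below their thresholds. The trace exposed at most $2S+B\le\Delta n/2$ candidates, so at least $\Delta n/2$ steps find new ones. By (F), each such step lands below the threshold of a given $g\in Q$ with probability at least $\theta/(3n)$, unless the pair of $g$ and the mover is known. By Lemma~\ref{lem:chain}, this exception affects at most $\sqrt n\ln^5n$ steps for each $g$. The conditional probabilities of hitting $Q$ therefore add up to at least $\theta\Delta S/15=3\lambda S$. So $Q$ is avoided with probability at most $e^{-3\lambda S}$.

The total is at most $2n\,4^Be^{-3\lambda S}\le2ne^{-\lambda S}\omega$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We choose constants in the following order: $\delta$ small in terms of $\varepsilon$, then $\delta_1$ and $\rho$ small in terms of $\delta$, and then $K_2=15/\delta_1$. Let $S_j=2^jS_0$, and let $J$ be the first index with $S_J>\rho n$. For $0\le j<J$ put
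\[
\lambda_j=\frac{\delta_1}{(j+1)^2}+K\sqrt{\eta+2S_j/n}.
\]
Run stages $J-1,J-2,\dots,0$ in this order, giving stage $j$ exactly $45\lambda_jn/\theta$ steps. We have
\[
\sum_j\lambda_j=O\big(\delta_1+\sqrt\rho+\sqrt\eta\,\ln n\big).
\]
Since $\eta=o(\ln^{-2}n)$, the chain has at most $\delta n$ steps, and every $\lambda_j\le1/K$. Also $\lambda_jS_j\ge6\ln n$. So with probability $1-o(1/n)$, the conclusions of Lemma~\ref{lem:chain} hold, those of Lemma~\ref{lem:small} hold at the final state, and $\mathcal B$ occurs in no stage.

Let $R_0$ consist of the receivers who are not excluded, received no step, and have no trace of size at most $S_0$ at the final state. It misses at most $3\delta n$ agents. Consider an admissible configuration that differs from $\nu$ on at most $\rho n$ agents. If some $g\in R_0$ were active at the final state, his trace would have more than $S_0$ members. Doubling through the stages would give more than $\rho n$ active receivers at the initial state, all with $\mu(h)\ne\nu(h)$. So $g$ is not active, and Lemma~\ref{lem:trace} gives
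\[
\mu(g)=\nu(g)\quad\text{or}\quad w_g>v_g+\eta .
\]

Let $R$ be the union of the couples contained in $R_0$; it misses at most $6\delta n$ agents. On $R$ we have $w\ge v$. For symmetric configurations we have $w=v$ on $R$, because a broken couple in $R$ would violate~\eqref{eq:slack}. Put $l_g=u_g=v_g$ for $g\in R$. For $j\notin R$ put $l_j=0$ and
\[
u_j=\min\big(\sqrt n,\ \eta+\min\{x_{jg}:g\in R,\ x_{gj}<v_g-\eta\}\big).
\]
Stability of $\nu$ gives $u_j\ge v_j$, and~\eqref{eq:slack} gives $w_j\le u_j$.

It remains to bound $\sum_{j\notin R}u_j$. For any \emph{fixed} set $R$ missing at most $6\delta n$ agents, use only non-consecutive pairs in this formula, which can only increase it. The resulting variables $u_j-v_j-\eta$ are independent. By~\eqref{eq:cs}, each exceeds $z$ with probability at most $e^{-z/2}$. So their sum exceeds $\varepsilon n/2$ with probability at most $2^{6\delta n}e^{-\varepsilon n/8}$. For small $\delta$, this stays exponentially small after a union bound over $R$. Using~\eqref{eq:cs} again,
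\[
\sum_i(u_i-l_i)\le\varepsilon n/2+\eta n+2\sqrt{6\delta}\,n\le\varepsilon n .
\]

This proves the conclusion under $P_{\nu,v}$, with failure probability $o(1/n)$, for configurations that differ from $\nu$ on at most $\rho n$ agents. After conditioning on the independent randomness in $D$, Lemma~\ref{lem:plant} transfers it to the uniformly random market. By Lemma~\ref{lem:far}, w.h.p.\ there are no other configurations.
\end{proof}

\section{Discussion}\label{sec:disc}

In a uniformly random roommates market, removing polylogarithmically many agents restores stability. Loyalty must reach order $\sqrt n/\ln^2n$ to do the same.

Let $k^*$ be the least loyalty for which a stable matching exists. Our results show that $k^*\ln^2n/\sqrt n$ is bounded away from zero and infinity in probability, but they do not identify its limit. We expect the limit to be random, since the obstacles in our proof are a few short cycles and their surroundings. It would also be interesting to find the rate in Theorem~\ref{thm:lower}, and to determine how much loyalty lets decentralized agents \emph{reach} a stable matching quickly.

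\end{document}
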